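\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rd}{\mathbb{R}^{d}}

\title{Short proofs of the maximal inequality of Liu and Xi\\
and of their theorem on SDEs with singular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Xi extended Doob's maximal inequality to continuous adapted
processes whose conditional increments are $h$-H\"older in $L^p$, where
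$ph>1$. We show by a short induction that such a process is dominated by
one explicit martingale, so that their inequality follows from a single
application of Doob's. The same domination gives their tail bound for the
supremum under uniform exponential decay of the marginals, with a better
rate. We also give a direct proof of their existence and uniqueness theorem
for almost everywhere flows of SDEs with additive Brownian noise and
divergence-free drift in $L^1_tW^{1,p}_x\cap L^l_tL^q_x$, where $p\ge1$
and $2/l+d/q<2$.

\medskip
\textit{MSC2020 subject classifications: 60E15, 60G42, 60H10}
\end{abstract}

\section{Introduction}

We work on a filtered probability space $(\Omega,\F,\{\F_t\},\Pb)$ under
the usual conditions, and all processes take values in $\rd$. Doob's
inequality bounds the supremum of a martingale, and Kolmogorov's chaining
argument bounds the supremum of a process whose increments have small
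moments. Liu \cite{Liu} and Liu and Xi \cite{LX} studied a hypothesis that
covers both situations.

\begin{defn}
Let $p>1$ and $0<h\le1$ with $ph>1$. A continuous adapted process
$\{X_t\}_{t\in[0,T]}$ has \emph{conditional increment control} with
parameter $(p,h)$ if each $X_t$ is in $L^p$ and, for some $A_{p,h}\ge0$,
\begin{equation}\label{eq:control}
\E\bigl|\E(X_t\mid\F_s)-X_s\bigr|^p\le A_{p,h}(t-s)^{ph},
\qquad 0\le s<t\le T.
\end{equation}
\end{defn}

Our main purpose is to give a short proof of their maximal inequality
\cite[Theorem 1.2]{LX}, which we state with an explicit constant.

\begin{thm}\label{thm:main}
Let $X$ have conditional increment control with parameter $(p,h)$. For
$0\le s_0<t_0\le T$ and $1<q\le p$,
\[
\Bigl\|\sup_{t\in[s_0,t_0]}|X_t|\Bigr\|_{L^q}
\le\frac{q}{q-1}\left[
\frac{A_{p,h}^{1/p}(t_0-s_0)^h}{2^h-2^{1/p}}+\|X_{t_0}\|_{L^q}\right].
\]
\end{thm}

The proof in \cite{Liu,LX} has three stages. First the two-parameter
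supremum of $|\E(X_t\mid\F_s)-X_s|$ is estimated, by decomposing an
arbitrary interval into dyadic ones, using a weighted Jensen inequality,
and applying Doob's inequality once for each dyadic interval. Next, a
stopping time argument gives a weak type inequality, which is finally
integrated. The account in the survey of K\"uhn and Schilling
\cite[Section 3]{KS} also goes through an estimate for a supremum of
conditional increments. We know of no other proof.

We bypass these stages by bounding $|X_t|$ at deterministic times only.
For dyadic $t$ we show that
\[
|X_t|\le\E\bigl(|X_{t_0}|+Z\mid\F_t\bigr),
\]
where $Z$ is the sum, over the dyadic levels, of the largest conditional
increment at each level. This uses only the triangle inequality and the
tower property. Since $Z$ does not depend on $t$, the right side is a
martingale, and Doob's inequality finishes the proof. The sum of dyadic
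maxima is borrowed from the usual proof of Kolmogorov's criterion. Dyadic
conditional increments already appear in \cite{Liu,LX}, and a related
dyadic induction was used for stationary sequences by Peligrad and Utev
\cite{PU}. What we add is the collection of all the errors under one
conditional expectation.

Subtracting a constant from this domination gives the tail estimate of
\cite[Theorem 2.4]{LX}. If, in addition to \eqref{eq:control}, the
marginals have tails bounded by $C_2\exp(-C_1\lambda^\alpha)$, then
Theorem \ref{thm:tail} shows that the tail of the supremum is
$O(\exp(-\kappa\lambda^\alpha))$ for every $\kappa<C_1(1-\frac1{ph})$.
The rate in \cite{LX} is $2^{-\alpha-2}C_1(1-\frac1{ph})$. An example shows
that no rate above $C_1(1-\frac1{ph})$ is valid in general.

Liu and Xi applied their results to the equation
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+dW_t,\qquad X_0=x,
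\end{equation}
where $W$ is a standard $\{\F_t\}$-Brownian motion in $\rd$. Their theorem
\cite[Theorem 3.8]{LX} gives a unique almost everywhere stochastic flow,
with moments of all orders, for divergence-free
$b\in L^1(0,T;W^{1,p})\cap L^l(0,T;L^q)$ when $d\ge3$, $p\ge1$ and
$1\le2/l+d/q<2$. It belongs to the theory begun for ODEs by DiPerna and
Lions \cite{DL}. Crippa and De Lellis \cite{CD} approached that theory
through a logarithmic estimate, which Zhang \cite{Zhang} carried over to
SDEs. For other results in the range $2/l+d/q<2$, see Zhang and Zhao
\cite{ZZ}.

In Section 3 we reprove this theorem, independently of Section 2. The
moments are obtained in \cite{LX} from the Aronson type estimate of Qian and
Xi \cite{QX}, combined with the tail estimate or with Kolmogorov's
criterion. We need only Nash's on-diagonal bound \cite{Nash} and
Khasminskii's moment argument \cite{Kh}, and we include both. The flow is
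then constructed one Brownian path at a time, a point of view found in
Le Bris and Lions \cite{LL}, using the functional of \cite{CD}. The proof of
\cite[Lemma 3.7]{LX} uses the $L^p$ bound for the Hardy--Littlewood maximal
operator, which requires $p>1$. We use difference quotients at finitely many
scales instead, which also covers $p=1$. The idea that a sublogarithmic
bound suffices at this endpoint comes from Jabin \cite{Jabin} and from
Bouchut and Crippa \cite{BC}.

\section{The maximal inequality}

Throughout this section $X$ has conditional increment control with
parameter $(p,h)$. The one result we quote is Doob's inequality: for $q>1$,
a nonnegative $Y\in L^q$ and a countable set $D\subset[0,T]$,
\begin{equation}\label{eq:doob}
\Bigl\|\sup_{t\in D}\E(Y\mid\F_t)\Bigr\|_{L^q}\le\frac q{q-1}\|Y\|_{L^q}.
\end{equation}

\subsection{The Doob type inequality}

Fix $0\le s_0<t_0\le T$ and put
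\[
\delta_n=2^{-n}(t_0-s_0),\qquad
D_n=\{s_0+k\delta_n:1\le k\le2^n\},\qquad D=\bigcup_{n\ge0}D_n.
\]

\begin{lem}\label{lem:dom}
There is a random variable $Z\ge0$ with
$\|Z\|_{L^p}\le A_{p,h}^{1/p}(t_0-s_0)^h/(2^h-2^{1/p})$ such that, almost
surely,
\begin{equation}\label{eq:dom}
|X_t|\le\E\bigl(|X_{t_0}|+Z\mid\F_t\bigr)\qquad\text{for all }t\in D.
\end{equation}
\end{lem}

\begin{proof}
For $n\ge1$ there are $2^{n-1}$ points $t\in D_n\setminus D_{n-1}$, and
each satisfies $t+\delta_n\in D_{n-1}$. Set
\[
Z_n=\max_{t\in D_n\setminus D_{n-1}}
\bigl|\E(X_{t+\delta_n}\mid\F_t)-X_t\bigr|,\qquad Z=\sum_{n\ge1}Z_n.
\]
Bounding the maximum by a sum, we get
$\E Z_n^p\le2^{n-1}A_{p,h}\delta_n^{ph}$ from \eqref{eq:control}. The bound
on $\|Z\|_{L^p}$ follows, because
$\sum_{n\ge1}2^{(n-1)/p-nh}=1/(2^h-2^{1/p})$.

To obtain \eqref{eq:dom}, we show by induction on $n$ that
\begin{equation}\label{eq:ind}
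|X_t|\le\E\bigl(|X_{t_0}|+Z_1+\dots+Z_n\mid\F_t\bigr),\qquad t\in D_n.
\end{equation}
This is trivial for $D_0=\{t_0\}$. In the induction step only the new
points $t\in D_n\setminus D_{n-1}$ need attention. For these,
\[
|X_t|\le\bigl|\E(X_{t+\delta_n}\mid\F_t)\bigr|
+\bigl|\E(X_{t+\delta_n}\mid\F_t)-X_t\bigr|
\le\E\bigl(|X_{t+\delta_n}|+Z_n\mid\F_t\bigr),
\]
since the second summand is $\F_t$-measurable and at most $Z_n$. The
induction hypothesis at $t+\delta_n\in D_{n-1}$ and the tower property now
give \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By continuity, $\sup_{[s_0,t_0]}|X_t|=\sup_D|X_t|$. Combine \eqref{eq:dom}
with \eqref{eq:doob} for $Y=|X_{t_0}|+Z$, and note that
$\|Y\|_{L^q}\le\|X_{t_0}\|_{L^q}+\|Z\|_{L^p}$.
\end{proof}

\subsection{The tail of the supremum}

As in \cite{Liu,LX}, we cut $[0,T]$ into $N$ equal intervals and then
choose $N$.

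\begin{thm}\label{thm:tail}
Let $X$ have conditional increment control with parameter $(p,h)$, and
suppose that for some $\alpha,C_1,C_2>0$,
\begin{equation}\label{eq:marg}
\Pb(|X_t|\ge\lambda)\le C_2\exp(-C_1\lambda^\alpha),
\qquad \lambda>0,\quad t\in[0,T].
\end{equation}
Then for every $c\in(0,C_1)$ and every $\lambda>0$,
\[
\Pb\Bigl(\sup_{t\in[0,T]}|X_t|\ge\lambda\Bigr)
\le C\,(1+A_{p,h}T^{ph})\,\lambda^{-p}
\exp\Bigl[-c\Bigl(1-\frac1{ph}\Bigr)\lambda^\alpha\Bigr],
\]
where $C$ depends only on $(c,C_1,C_2,\alpha,p,h)$.
\end{thm}

\begin{proof}
Choose $\theta\in(0,1)$ with $c':=c\theta^{-\alpha}<C_1$. By
\eqref{eq:marg}, uniformly in $t$,
\[
\E(|X_t|-\theta\lambda)_+^p
\le e^{-c'(\theta\lambda)^\alpha}\,\E\bigl[|X_t|^pe^{c'|X_t|^\alpha}\bigr]
\le Ce^{-c\lambda^\alpha}.
\]
On any interval $[s_0,t_0]$, subtracting $\theta\lambda$ from
\eqref{eq:dom} gives
\[
(|X_t|-\theta\lambda)_+
\le\E\bigl((|X_{t_0}|-\theta\lambda)_++Z\mid\F_t\bigr),\qquad t\in D.
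\]
Apply \eqref{eq:doob} with $q=p$ on each of $N$ intervals of length $T/N$,
and add the $p$-th powers:
\[
(1-\theta)^p\lambda^p\,\Pb\Bigl(\sup_{[0,T]}|X_t|\ge\lambda\Bigr)
\le\E\sup_{[0,T]}(|X_t|-\theta\lambda)_+^p
\le C\bigl(Ne^{-c\lambda^\alpha}+A_{p,h}T^{ph}N^{1-ph}\bigr).
\]
It remains to take $N=\lceil\exp(c\lambda^\alpha/(ph))\rceil$.
\end{proof}

Since $p>1/h$, we have $(1+A_{p,h}T^{ph})\lambda^{-p}\le\lambda^{-1/h}$ for
large $\lambda$. Thus the choice $c=2^{-\alpha-2}C_1$ gives
\cite[Theorem 2.4]{LX}.

\begin{rem*}
The theorem fails for $c>C_1$. Take $T=1$, $\F_t=\F$ and any
$\kappa>C_1(1-\frac1{ph})$. Let $U$ be uniform on $[0,1]$, and let $R\ge0$
be independent of $U$ with $\Pb(R\ge\lambda)=e^{-\kappa\lambda^\alpha}$. Put
\[
w=\exp\bigl(-C_1R^\alpha/(ph)\bigr),\qquad X_t=R\,(1-|t-U|/w)_+.
\]
Then $\Pb(X_t\ge\lambda)\le2\E[w;R\ge\lambda]\le2e^{-C_1\lambda^\alpha}$.
The increment $|X_t-X_s|$ is at most $R(|t-s|/w)^h$, and it vanishes unless
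$U$ is within distance $w$ of $s$ or $t$. So \eqref{eq:control} holds with
$A_{p,h}=4\E[R^pw^{1-ph}]<\infty$. However, $\sup_tX_t=R$ has tail
$e^{-\kappa\lambda^\alpha}$.
\end{rem*}

\section{SDEs with singular divergence-free drift}

In this section $d\ge1$, and $p,q,l\in[1,\infty]$ are new exponents with
\[
\gamma:=\frac2l+\frac dq<2.
\]
We write $m$ for Lebesgue measure, $B_r$ for the ball of radius $r$ about
the origin, and $\|\cdot\|_{l,q}$ for the norm of $L^l(0,T;L^q(\rd))$.

Call a drift \emph{regular} if it is divergence-free, smooth, and bounded
together with each of its derivatives. For a regular drift, $X_t-W_t$
solves the ODE $\dot y=b(t,y+W_t)$. By Liouville's theorem,
$x\mapsto X_t(\omega,x)$ preserves $m$ for every $t$ and $\omega$. The
solution is an adapted Markov process, and we write $X^{s,x}$ for the
solution started from $x$ at time $s$.

\subsection{Moments of the supremum}

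We use Nash's inequality \cite{Nash}: for $u\in L^1(\rd)\cap H^1(\rd)$,
\[
\|u\|_{L^2}^{2+4/d}\le C_d\|\nabla u\|_{L^2}^2\|u\|_{L^1}^{4/d}.
\]
His argument for the heat kernel is unaffected by a divergence-free drift.

\begin{lem}\label{lem:nash}
If $b$ is regular and $s<t$, the law of $X_t^{s,x}$ has a density bounded
by $C(t-s)^{-d/2}$, where $C$ depends only on $d$.
\end{lem}

\begin{proof}
For nonzero $f\in C_c^\infty(\rd)$ let $P_{s,t}f(x)=\E f(X_t^{s,x})$. The
function $u(\tau)=P_{t-\tau,t}f$ is a smooth, rapidly decreasing solution of
$\partial_\tau u=\frac12\Delta u+b(t-\tau)\cdot\nabla u$. Since the flow
preserves $m$, we have $\|u\|_{L^1}\le\|f\|_{L^1}$. Since
$\operatorname{div}b=0$,
\[
\frac d{d\tau}\|u\|_{L^2}^2=-\|\nabla u\|_{L^2}^2
\le-C_d^{-1}\|f\|_{L^1}^{-4/d}\|u\|_{L^2}^{2+4/d}.
\]
Integration gives $\|P_{s,t}\|_{L^1\to L^2}\le C(t-s)^{-d/4}$. The adjoint
$v(\tau)=P_{s,s+\tau}^*f$ solves
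$\partial_\tau v=\frac12\Delta v-b(s+\tau)\cdot\nabla v$, which is an
equation of the same kind, so it obeys the same bound. By duality,
$\|P_{s,t}\|_{L^2\to L^\infty}\le C(t-s)^{-d/4}$. Composing the two bounds
at the midpoint of $[s,t]$ gives
$\|P_{s,t}\|_{L^1\to L^\infty}\le C(t-s)^{-d/2}$.
\end{proof}

\begin{prop}\label{prop:mom}
If $b$ is regular and $\gamma<2$, then for every $x\in\rd$ and every integer
$k\ge1$,
\[
\E\sup_{t\in[0,T]}|X_t(x)-x-W_t|^k\le k!\,M^k,\qquad
M=CT^{1-\gamma/2}\|b\|_{l,q},
\]
where $C$ depends only on $(d,l,q)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:nash} and H\"older's inequality, for all $s$ and $y$,
\[
\E\int_s^T|b(t,X_t^{s,y})|\,dt
\le C\int_s^T(t-s)^{-\frac d{2q}}\|b(t)\|_{L^q}\,dt\le M.
\]
The last step uses $\frac d{2q}<1-\frac1l$, which is the condition
$\gamma<2$. The supremum in the statement is at most
$V=\int_0^T|b(t,X_t)|\,dt$, and
\[
\E V^k=k!\,\E\int_{0<t_1<\dots<t_k<T}\prod_{i=1}^k|b(t_i,X_{t_i})|
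\,dt_k\cdots dt_1\le k!\,M^k.
\]
Here we integrate out $t_k,\dots,t_1$ in turn, using the Markov property at
$t_{k-1},\dots,t_1,0$.
\end{proof}

\subsection{Existence and uniqueness of the flow}

\begin{defn}\label{def:flow}
Let $b\in L^1(0,T;L^p(\rd))$. A measurable map
$X:\Omega\times\rd\to C([0,T];\rd)$ is an \emph{almost everywhere
stochastic flow} with drift $b$ if, for almost every $\omega$,
\begin{description}
\item[(a)] $m\circ X_t(\omega,\cdot)^{-1}\le m$ for every $t$;
\item[(b)] for almost every $x$, we have
$X_t=x+\int_0^tb(s,X_s)\,ds+W_t$ for every $t$.
\end{description}
\end{defn}

By H\"older's inequality, (a) implies
\begin{equation}\label{eq:push}
\int_{B_r}\int_0^T|f(t,X_t(\omega,x))|\,dt\,dx
\le m(B_r)^{1-1/p}\|f\|_{1,p}.
\end{equation}
So for almost every $x$ the integral in (b) converges absolutely, and
changing $b$ on a null set does not affect it. We fix Borel representatives
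of all drifts. Definition \ref{def:flow} restates
\cite[Definition 3.5]{LX}: the density condition there amounts to (a), and
continuity in $t$ makes the exceptional set in (b) independent of $t$.

\begin{lem}\label{lem:diff}
Let $b\in L^1(0,T;W^{1,p}(\rd))$ with $1\le p<\infty$. There are Borel
functions $G_N\ge0$, $N\ge1$, with $\|G_N\|_{1,p}=o(N)$ as $N\to\infty$,
such that whenever $|x-y|\le1$,
\[
|b(t,x)-b(t,y)|\le\bigl(2^{-N}+|x-y|\bigr)\bigl(G_N(t,x)+G_N(t,y)\bigr).
\]
\end{lem}

\begin{proof}
Set
\[
g_j(t,x)=2^j\fint_{B_1}|b(t,x+2^{-j}z)-b(t,x)|\,dz,\qquad
G_N=2^{d+1}\max_{0\le j\le N}g_j.
\]
Take the largest $j\in\{0,\dots,N\}$ with $|x-y|\le2^{-j}$. Then
$2^{-j}\le2(2^{-N}+|x-y|)$. The ball of radius $2^{-j-1}$ about $(x+y)/2$
lies in both of the balls of radius $2^{-j}$ about $x$ and $y$. Averaging
$|b(t,x)-b(t,z)|+|b(t,z)-b(t,y)|$ over $z$ in this ball gives
\[
|b(t,x)-b(t,y)|\le2^d\,2^{-j}\bigl(g_j(t,x)+g_j(t,y)\bigr),
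\]
which proves the pointwise bound.

Difference quotients of a $W^{1,p}$ function converge in $L^p$, and their
norms are bounded by that of the gradient. By dominated convergence in
$(t,z)$, the $g_j$ therefore converge in $\|\cdot\|_{1,p}$ to
$g=\fint_{B_1}|(z\cdot\nabla)b|\,dz$. Hence
\[
\|G_N\|_{1,p}\le2^{d+1}\Bigl(\|g\|_{1,p}
+\sum_{j=0}^N\|g_j-g\|_{1,p}\Bigr)=o(N).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:stab}
Let $p$, $b$ and $G_N$ be as in Lemma \ref{lem:diff}. Fix $\omega$, and
suppose that at this $\omega$ the maps $X^1,X^2$ satisfy \textup{(a)} and
\textup{(b)} with drifts $b_1,b_2\in L^1(0,T;L^p(\rd))$ respectively. Then
for $r>0$ and $N\ge1$,
\[
\int_{B_r}1\wedge\sup_{t\in[0,T]}|X_t^1-X_t^2|\,dx
\le\frac CN\Bigl(\|G_N\|_{1,p}+2^N\|b_1-b\|_{1,p}+2^N\|b_2-b\|_{1,p}\Bigr),
\]
where $C$ depends only on $(r,d,p)$.
\end{lem}

\begin{proof}
The Brownian path cancels in $X^1-X^2$. So for almost every $x$ the
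function $\rho_t=1\wedge|X_t^1-X_t^2|$ is absolutely continuous, with
$\rho_0=0$, and its derivative vanishes almost everywhere on $\{\rho_t=1\}$.
By Lemma \ref{lem:diff}, for almost every $t$,
\[
\frac d{dt}\log(1+2^N\rho_t)
\le1_{\{\rho_t<1\}}\frac{|b_1(t,X_t^1)-b_2(t,X_t^2)|}{2^{-N}+\rho_t}
\le\sum_{i=1}^2\bigl(G_N+2^N|b_i-b|\bigr)(t,X_t^i).
\]
By concavity, $\log(1+2^N\rho_t)\ge\rho_t\log(1+2^N)\ge\rho_tN\log2$. Thus
$(N\log2)\sup_t\rho_t$ is at most the integral of the right side over
$[0,T]$. Integrate over $B_r$ and use \eqref{eq:push}.
\end{proof}

The following statement contains \cite[Theorem 3.8]{LX}.

\begin{thm}\label{thm:sde}
Let $d\ge1$ and $p,q,l\in[1,\infty]$ with $2/l+d/q<2$, and let
$b\in L^1(0,T;W^{1,p}(\rd))\cap L^l(0,T;L^q(\rd))$ be divergence-free. Then
\eqref{eq:sde} has an almost everywhere stochastic flow $X$, unique up to
$\Pb\times m$-null sets. It is adapted for almost every $x$, and it belongs
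to $L^k(\Omega\times B_r;C([0,T];\rd))$ for all $1\le k<\infty$ and $r>0$.
\end{thm}

\begin{proof}
If $p=\infty$, the Cauchy--Lipschitz and Liouville theorems apply directly
to $\dot y=b(t,y+W_t)$, and $|X_t-x-W_t|\le\|b\|_{1,\infty}$. We may
therefore assume $p<\infty$.

\emph{Step 1: construction.} Extend $b$ by zero outside $[0,T]$ and mollify
in time and space. This gives regular drifts $b_n$ with
$\|b_n-b\|_{1,p}\to0$ and $\|b_n\|_{l,q}\le\|b\|_{l,q}$. Let $X^n$ be their
flows. Apply Lemma \ref{lem:stab} to $X^n$ and $X^{n'}$, and let first
$n,n'\to\infty$ and then $N\to\infty$. For each $r$ the left side tends to
zero, uniformly in $\omega$. After passing to a deterministic subsequence,
\[
\int_{B_n}1\wedge\sup_t|X_t^{n+1}-X_t^n|\,dx\le2^{-n}
\qquad\text{for all }n\text{ and }\omega.
\]
Hence for every $\omega$ and almost every $x$, the paths $X^n(\omega,x)$
converge uniformly. Let $X$ be the limit where it exists and zero elsewhere.
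Then $X$ is jointly measurable, and it is adapted for almost every $x$ by
Fubini's theorem.

Fatou's lemma gives $\int f(X_t)\,dx\le\int f\,dx$ for every nonnegative
$f\in C_c(\rd)$, which is (a). Together with Proposition \ref{prop:mom}, it
also gives $\E\sup_t|X_t(x)-x-W_t|^k\le k!\,M^k$ for almost every $x$ and
every integer $k\ge1$. The asserted integrability follows.

\emph{Step 2: the equation.} Fix $\omega$ and $r$. By \eqref{eq:push}, for
every $j$,
\begin{align*}
\int_{B_r}\int_0^T|b_n(t,X_t^n)-b(t,X_t)|\,dt\,dx
&\le C\|b_n-b_j\|_{1,p}+C\|b_j-b\|_{1,p}\\
&\quad+\int_{B_r}\int_0^T|b_j(t,X_t^n)-b_j(t,X_t)|\,dt\,dx.
\end{align*}
The last term tends to zero as $n\to\infty$, by bounded convergence.
Letting $j\to\infty$ afterwards shows that the left side tends to zero. We
can thus pass to the limit in the equation for $X^n$, uniformly in $t$, and
obtain (b).

\emph{Step 3: uniqueness.} Given two flows with drift $b$, apply Lemma
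\ref{lem:stab} with $b_1=b_2=b$ at almost every $\omega$, and let
$N\to\infty$.
\end{proof}

\end{document}
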